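# ADAPTIVE HEURISTIC SAMPLING: ESTIMATING SEARCH TREES FROM STRATA OF BOUNDED VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's heuristic sampling estimates the cost of a search tree from one node per stratum, with a variance bound that is exponential in the depth. Consider a tree with nonnegative node costs, at most $r$ levels, and at most $M$ strata, in which the subtree costs within each stratum have relative variance at most $\nu$. Given these three bounds, an adaptive version of the method is unbiased, has mean relative error at most $\epsilon$, and with probability $9/10$ expands $O(\nu(1+\nu)r^2/\epsilon^2+(1+\nu)M^2r\log^2(2/\epsilon))$ nodes. When the strata are the levels, $O((1+\nu)^2r^2/\epsilon^2)$ expansions give relative error $\epsilon$ with probability $3/4$. When the bound $\nu$ holds under every weighting of each stratum, relative variance $\epsilon^2$ costs $O(\nu r^2/\epsilon^2+(1+\nu)Mr\log(2/\epsilon))$ expansions. For $\nu\ge1$, small $\epsilon$, and $r$ at least a constant times $\log(2M/r)$, this last bound is optimal among all algorithms within a factor $O(\log^2(2M/r))$.

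**Key words.** stratified sampling, search tree, cost estimation, adaptive allocation, Monte Carlo method, lower bounds

**AMS(MOS) subject classifications.** 68Q25, 65C05

## 1. Introduction.

Before starting a long backtrack search, one would like to know how long it will take. Knuth [7] obtains an unbiased prediction from a single random path. Chen's heuristic sampling (HS) [4] sorts the nodes into strata and follows one weighted representative of each. His main variance bound [4, Thm. 12] says that if the strata are arranged in layers $A_i$, then the relative variance of HS is at most

$$\prod_i\Bigl(1+\max_{\alpha\in A_i}\tilde\nu_\alpha\Bigr)-1. \tag{1}$$

Here $\tilde\nu_\alpha$ is the largest relative variance of the subtree costs among candidates that compete to represent $\alpha$ in one run. With $M$ strata, $r$ levels, and all parameters equal to $\nu$, this bound calls for at least $M((1+\nu)^{r-1}-1)/\epsilon^2$ node expansions to guarantee relative error $\epsilon$.

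Several authors have since extended the method. Lelis [9] allocates extra samples to strata adaptively, and Broka et al. [3] carry HS over to graphical models. Rote [11] proves unbiasedness for very general grouping rules and reports a method of Knuth for computing the variance of HS. Polynomial guarantees have come from keeping many representatives per level, as in the work of Aldous and Vazirani [1] and, for random trees, of Vaisman and Kroese [15]. Weighted ensemble sampling keeps several per stratum, and Aristoff [2] derives allocations that minimize its variance.

The closest general guarantees that we know concern sequential Monte Carlo guided by a numerical prediction of each subtree cost. If the prediction is accurate within a constant factor at every node, then order $r$ samples per level suffice for constant accuracy; see Schweizer [12] and Golowich et al. [6]. If it is accurate only in mean square, the sampling guarantee of [6, Thm. 3.2] uses order $r^2/\epsilon^2$ samples per level. A stratifier supplies labels rather than predictions, so a direct adaptation pays for a full sample in every stratum. Under a mean-square hypothesis the total is of order $\nu Mr^2/\epsilon^2$ (Theorem 4).

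We improve on both (1) and this fixed allocation. Throughout, costs are nonnegative and the bounds $M$, $r$, $\nu$ are known. Our main result (Theorem 7) assumes only that each stratum, regarded as a finite population, has relative variance at most $\nu$. Dead ends and very large subtrees are both allowed. It attains mean relative error $\epsilon$ at a cost that, with probability $9/10$, is

$$O\bigl(\nu(1+\nu)\,r^2/\epsilon^2+(1+\nu)M^2r\log^2(2/\epsilon)\bigr). \tag{2}$$

Thus the number of strata no longer multiplies $1/\epsilon^2$. When the strata are the levels, a second procedure needs only $O((1+\nu)^2r^2/\epsilon^2)$ expansions for relative error $\epsilon$ with probability $3/4$ (Theorem 9). For fixed $\nu>0$ this lowers the cost from cubic to quadratic in $r$, which is optimal. If instead the variance bound holds under every weighting of each stratum, then for any stratifier the cost is

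$$O\bigl(\nu r^2/\epsilon^2+(1+\nu)Mr\log(2/\epsilon)\bigr) \tag{3}$$

(Theorem 5). For $\nu\ge1$, small $\epsilon$, and sufficiently deep trees, Theorem 10 matches the first term of (3), and it matches the second within a factor $O(\log^2(2M/r))$.

Neither of our hypotheses is Chen's bound on $\tilde\nu$. Some change is necessary, since Theorem 11 shows that under his bound alone every algorithm needs exponential cost.

Choosing an allocation from pilot runs is a standard idea [2], [5], as is repeating the pilot to obtain geometric improvement [8]. Our contribution lies in the particular allocation rules and in guarantees that hold on every admissible tree. We first define the two measures of homogeneity and describe the sampling procedures. We then analyze their accuracy and cost, and finish with the lower bounds.

## 2. Problem formulation.

Let $T$ be a finite rooted tree with a cost $f(s)\ge0$ at each node, and let $\Phi(s)$ be the total cost of the subtree rooted at $s$. We wish to estimate $\varphi=\Phi(\text{root})$, which we assume is positive. A *stratifier* $h$ maps the nodes to a set of at most $M$ strata, totally ordered by $\succ$, and decreases strictly along every edge. Every path from the root has at most $r$ nodes, and we may take $r\le M$. The *depth stratifier* has the levels as its strata.

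An algorithm may *expand* the root or any child of an expanded node. Expansion reveals the cost of the node, its children, and their strata. As in [4], we measure work by the number of expansions.

Write $t\in\alpha$ for $h(t)=\alpha$. Let $N_\alpha$ be the number of such nodes, let $\sigma_\alpha^2$ be the variance of $\Phi$ under the uniform distribution on them, and put

$$\varphi_\alpha\stackrel{\rm def}{=}\sum_{t\in\alpha}\Phi(t),\qquad \pi_\alpha\stackrel{\rm def}{=}\varphi_\alpha/\varphi .$$

A path meets at most $r$ strata, each at most once. Hence $0\le\pi_\alpha\le1$ and $\sum_\alpha\pi_\alpha\le r$.

We say that the *population variation* is at most $\nu$ if

$$\sigma_\alpha^2\le\nu\,(\varphi_\alpha/N_\alpha)^2\quad\text{for every }\alpha. \tag{4}$$

This is the analogue, for one fixed tree, of the parameter $\bar\nu$ that Chen uses for random trees [4, Thm. 14].

We say that the *uniform variation* is at most $\nu$ if $\mathbf V\Phi(t)\le\nu(\mathbf E\Phi(t))^2$ for every distribution of $t$ on a single stratum. This implies both (4) and $\tilde\nu_\alpha\le\nu$. If the subtree costs within each stratum differ by a factor of at most $\kappa$, then the uniform variation is at most $(\kappa-1)^2/4\kappa$. Indeed, a variable in $[x,\kappa x]$ with mean $y$ has variance at most $(\kappa x-y)(y-x)\le y^2(\kappa-1)^2/4\kappa$.

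From now on $\mu=1+\nu$ and $0<\epsilon\le1$.

## 3. Adaptive heuristic sampling.

A *pass* processes the strata from the highest down. Each node $t$ has an inherited weight $w(t)$ and a final weight $w^*(t)$. The root inherits weight 1, and every other node inherits the final weight of its parent.

On reaching stratum $\beta$, we compute $W_\beta=\sum_{t\in\beta}w(t)$ and choose an integer $K_\beta\ge1$. If $W_\beta>0$, we draw $K_\beta$ nodes independently, with probabilities $w(t)/W_\beta$. A node drawn $n_t$ times gets $w^*(t)=n_tW_\beta/K_\beta$, and it is expanded if $n_t>0$. Nodes that are not drawn have final weight zero. The choice $K_\beta=1$ gives HS.

Let $f_\alpha(s)=f(s)$ if $s$ or one of its ancestors lies in $\alpha$, and let $f_\alpha(s)=0$ otherwise. The pass returns

$$\hat\varphi\stackrel{\rm def}{=}\sum_s w^*(s)f(s),\qquad \hat\varphi_\alpha\stackrel{\rm def}{=}\sum_s w^*(s)f_\alpha(s).$$

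Algorithm AHS (Fig. 1) makes passes $j=0,\dots,J$, where $J$ is the least nonnegative integer with $4^J\ge\nu/(\mu\epsilon^2)$. Notice that

$$J+1=O(\log(2/\epsilon)),\qquad 4^J\le1+4\nu/(\mu\epsilon^2). \tag{5}$$

Each pass hands to its successor the totals $W'_\beta$ and the estimates $p_\beta$ of the shares $\pi_\beta$. In pass $j$ we set $a=256\mu r$ and $b=1024\mu r\,4^j$, and use one of two rules:

$$K_\beta=\lceil a+b\,p_\beta\rceil, \tag{I}$$

$$K_\beta=\Bigl\lceil aM+b\,p_\beta\min\Bigl(\frac{W_\beta}{W'_\beta},\ \frac{M^2p_\beta}{r}\Bigr)\Bigr\rceil. \tag{II}$$

The second summand of (II) is taken to be zero if $p_\beta=0$. Otherwise $W'_\beta>0$, so the rule is well defined.

```
Algorithm AHS
input: root, stratifier h, bounds M, r, ν, accuracy ε;
output: an estimate of φ;
begin
  p[β] ← 0 for all β;
  for j ← 0 to J do
    make the root the only candidate, with w(root) ← 1;
    while candidates remain do
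      β ← the highest stratum that holds a candidate;
      remove the candidates in β; W[β] ← their total weight;
      compute K[β] by rule (I) or (II);
      draw K[β] of them, each t with probability w(t)/W[β];
      for each t that was drawn n > 0 times do
        w*(t) ← n·W[β]/K[β];
        expand t; make its children candidates of weight w*(t);
    compute the estimates F of φ and F[β] of each φ_β;
    p[β] ← F[β]/F (0 if F = 0) and W'[β] ← W[β] for all β;
  output F;
end.
```

FIG. 1. *Adaptive heuristic sampling.*

Rule (I) gives each stratum a small fixed sample and divides the remaining effort according to the estimated shares. Under (4) alone there is a further danger: a pass may meet a flood of worthless candidates just when it holds an unusually valuable one. The factor $W_\beta/W'_\beta$ in (II) enlarges the sample in proportion to the flood. The other argument of the minimum limits the expense in strata that the previous pass hardly saw.

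**3.1. An example.** Let the root be live, and let every live node above the last level have two live children and one dead leaf. Put $f=1$ on the live nodes of the last level and $f=0$ elsewhere. Below the root, two thirds of the nodes of each level have a common positive value of $\Phi$ and the others have value zero. Under the depth stratifier the population variation is therefore $1/2$, while the uniform variation is infinite. HS returns a nonzero estimate with probability $(2/3)^{r-1}$, and its relative variance is $(3/2)^{r-1}-1$. So (1) is attained, although the tree satisfies the hypothesis of our polynomial bound (2).

**3.2. Crossing two passes.** The comparison total $W'_\beta$ need not come from an earlier pass. In *crossed sampling* (CS) with parameter $K$, two passes advance together, one stratum at a time. Marking the second by primes, we set

$$K_\beta=\lceil KW_\beta/W'_\beta\rceil,\qquad K'_\beta=\lceil KW'_\beta/W_\beta\rceil,$$

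and make all the draws independently. If one total is zero, the other pass expands all of its candidates in $\beta$ with $w^*=w$. The output is the estimate of the first pass. The device is a form of sample splitting: neither pass determines its own sampling rate.

## 4. Analysis.

The three sampling rules share one error decomposition. We derive it first and then treat the rules in turn.

**4.1. Preliminaries.** Scaling $f$ changes none of the sampling decisions, so in the proofs we assume that $\varphi=1$ and hence $\varphi_\alpha=\pi_\alpha$. The norm $\|\cdot\|$ is Euclidean. The operator $\mathbf E^{(\beta)}$ is the expectation given everything that happens before the draws in stratum $\beta$ of the current pass. We allow any $K_\beta$ that is determined by this history. Define

$$Z_\beta=\sum_{t\in\beta}w(t)\Phi(t),\quad Q_\beta=\sum_{t\in\beta}w(t)\Phi(t)^2,\quad D_\beta=\min_c\sum_{t\in\beta}w(t)(\Phi(t)-c)^2 .$$

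These satisfy $W_\beta Q_\beta=W_\beta D_\beta+Z_\beta^2$. For a function $g$ on the nodes, with subtree sums $G$, put

$$\Delta_\beta(g)\stackrel{\rm def}{=}\sum_{t\in\beta}(w^*(t)-w(t))G(t).$$

**4.2. The error of a pass.** The first lemma extends the martingale argument of [4, §4.5] to several draws per stratum; compare [2].

LEMMA 1. *Given the earlier passes, every $w(t)$ and $w^*(t)$ has mean 1. Moreover,*

$$\sum_sw^*(s)g(s)-G(\text{root})=\sum_\beta\Delta_\beta(g), \tag{6}$$

*where $\mathbf E^{(\beta)}\Delta_\beta(g)=0$ and*

$$\mathbf E^{(\beta)}\Delta_\beta(g)^2=\frac{W_\beta}{K_\beta}\min_c\sum_{t\in\beta}w(t)(G(t)-c)^2. \tag{7}$$

*Proof.* For $t\in\beta$ we have $\mathbf E^{(\beta)}w^*(t)=w(t)$. This gives the statements about means, by induction from the root. Next, $w^*(s)-1$ is the telescoping sum of $w^*(t)-w(t)$ over the path from the root to $s$. Multiplying by $g(s)$ and summing over $s$ gives (6). Finally, $\sum_{t\in\beta}w^*(t)G(t)$ is $W_\beta$ times the average of $K_\beta$ independent draws of $G$, which gives (7). □

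In particular, $\hat\varphi$, $\hat\varphi_\alpha$, and $Z_\alpha$ are unbiased for $\varphi$, $\varphi_\alpha$, and $\varphi_\alpha$. Under (4) we also have, given the earlier passes,

$$\mathbf EW_\beta=N_\beta,\qquad \mathbf ED_\beta\le N_\beta\sigma_\beta^2\le\nu\pi_\beta^2/N_\beta,\qquad \mathbf EQ_\beta\le\mu\pi_\beta^2/N_\beta. \tag{8}$$

LEMMA 2. *Let $(X,Y)$ be one of the pairs*

$$(\hat\varphi-1,\ D),\qquad \bigl(r^{-1/2}(\hat\varphi_\alpha-\pi_\alpha)_\alpha,\ Q\bigr),\qquad \bigl(r^{-1/2}(Z_\alpha-\pi_\alpha)_\alpha,\ Q\bigr),$$

*and let $v_\beta=W_\beta Y_\beta/K_\beta$. Then $\mathbf E\|X\|^2\le\mathbf E\sum_\beta v_\beta$. If $\mathcal A$ is a random set of strata such that the membership of $\beta$ is determined before the draws in $\beta$, then*

$$\mathbf E\|X\|\le\Bigl(\mathbf E\sum_{\beta\in\mathcal A}v_\beta\Bigr)^{1/2}+\mathbf E\sum_{\beta\notin\mathcal A}v_\beta^{1/2}. \tag{9}$$

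*Proof.* We claim that $X=\sum_\beta X_\beta$, where the $X_\beta$ are martingale differences with $\mathbf E^{(\beta)}\|X_\beta\|^2\le v_\beta$. For the first pair this is Lemma 1.

For the second pair take $X_\beta=r^{-1/2}(\Delta_\beta(f_\alpha))_\alpha$. The subtree sums $G_\alpha$ of $f_\alpha$ satisfy $0\le G_\alpha\le\Phi$ and $\sum_\alpha G_\alpha\le r\Phi$. Hence $\sum_\alpha G_\alpha^2\le r\Phi^2$, and the claim follows from (7) with $c=0$.

For the third pair, telescoping over proper ancestors gives $Z_\alpha-\pi_\alpha=\sum_{\beta\succ\alpha}\Delta_\beta(f_\alpha)$. So we may use the same vectors with some coordinates set to zero.

Orthogonality of martingale differences now bounds $\mathbf E\|X\|^2$. To get (9), apply orthogonality to the terms in $\mathcal A$, and apply $\mathbf E^{(\beta)}\|X_\beta\|\le v_\beta^{1/2}$ to the others. □

Thus all $M$ shares together have a squared-error bound with factor $r$ rather than $M$. The next lemma shows that dividing by $\hat\varphi$ does little harm.

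LEMMA 3. *The vector $p^+$ that a pass hands to its successor satisfies $0\le p^+_\alpha\le1$, $\sum_\alpha p^+_\alpha\le r$, and*

$$\|p^+-\pi\|\le\sqrt r\,|\hat\varphi-1|+\|(\hat\varphi_\alpha-\pi_\alpha)_\alpha\|.$$

*Proof.* The first two assertions follow from $0\le f_\alpha\le f$ and $\sum_\alpha f_\alpha\le rf$. They imply $\|p^+\|\le\sqrt r$. Now use the identity $p^+_\alpha-\pi_\alpha=p^+_\alpha(1-\hat\varphi)+(\hat\varphi_\alpha-\pi_\alpha)$, which also holds when $\hat\varphi=0$. □

**4.3. A fixed allocation.** As a baseline, we record the counterpart for our problem of the mean-square bound in [6].

THEOREM 4. *A single pass with $K_\beta=K$ satisfies $\mathbf E|\hat\varphi-\varphi|\le K^{-1/2}\sum_\beta N_\beta\sigma_\beta$. Under (4), this is at most $r\sqrt{\nu/K}\,\varphi$.*

*Proof.* Take $\mathcal A$ empty in (9). By the Cauchy–Schwarz inequality, $\mathbf E\sqrt{W_\beta D_\beta}\le N_\beta\sigma_\beta$. Under (4) the right side is at most $\sqrt\nu\,\pi_\beta$. □

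This already gives a polynomial bound for Chen's random trees. Suppose that each node, given that it is present and lies in $\beta$, has a subtree cost of mean $m_\beta$ and variance at most $\bar\nu m_\beta^2$. Averaging over the tree, we get

$$\mathbf E N_\beta\sigma_\beta\le(\mathbf EN_\beta\cdot\mathbf EN_\beta\sigma_\beta^2)^{1/2}\le\sqrt{\bar\nu}\,m_\beta\mathbf EN_\beta=\sqrt{\bar\nu}\,\mathbf E\varphi_\beta .$$

The average error is therefore at most $r\sqrt{\bar\nu/K}\,\mathbf E\varphi$.

**4.4. Bounded uniform variation.** Rule (I) shows most simply why the passes improve geometrically.

THEOREM 5. *Suppose that the uniform variation is at most $\nu$. Then AHS with rule (I) is unbiased, has $\mathbf V\hat\varphi\le\epsilon^2\varphi^2$, and always stays within the cost bound (3).*

*Proof.* We show by induction that

$$\mathbf E\|p-\pi\|^2\le r4^{-j} \tag{10}$$

at the start of pass $j$. For $j=0$ this holds because $p=0$ and $\|\pi\|^2\le r$.

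In pass $j$ let $B=\mathbf E\sum_\beta Z_\beta^2/K_\beta$, which is finite. The hypothesis gives $W_\beta D_\beta\le\nu Z_\beta^2$ and $W_\beta Q_\beta\le\mu Z_\beta^2$. By Lemma 2,

$$\mathbf V\hat\varphi\le\nu B,\qquad \mathbf E\|(\hat\varphi_\alpha-\pi_\alpha)_\alpha\|^2\le r\mu B,\qquad \mathbf E\|Z-\pi\|^2\le r\mu B. \tag{11}$$

On the other hand, rule (I) gives

$$\frac{Z_\beta^2}{K_\beta}\le\frac{2p_\beta^2+2(Z_\beta-p_\beta)^2}{a+bp_\beta}\le\frac{2p_\beta}{b}+\frac{2(Z_\beta-p_\beta)^2}{a}.$$

Since $Z$ has mean $\pi$ given $p$, we have $\mathbf E\|Z-p\|^2=\mathbf E\|Z-\pi\|^2+\mathbf E\|p-\pi\|^2$. Summing over $\beta$ therefore yields

$$B\le\frac{2r}{b}+\frac{2}{a}\bigl(r\mu B+r4^{-j}\bigr),\qquad\text{that is,}\qquad \mu B\le\frac{4^{-j}}{512}+\frac{\mu B+4^{-j}}{128}.$$

Hence $\mu B\le4^{-j}/16$. By Lemma 3 and (11), $\mathbf E\|p^+-\pi\|^2\le4r\mu B\le r4^{-j-1}$, which completes the induction.

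In the last pass, $\mathbf V\hat\varphi\le(\nu/\mu)4^{-J}\le\epsilon^2$. Pass $j$ makes at most $M(a+1)+br$ draws, and summing over $j$ with the help of (5) gives (3). □

**4.5. Bounded population variation.** Under (4) alone, the candidates in a particular pass may be arbitrarily inhomogeneous, so (11) is no longer available. We can bound the means of $W_\beta$ and $Q_\beta$, but not the mean of their product. Rule (II) replaces that product by $W'_\beta Q_\beta$, whose mean factors. In the strata where this replacement fails, we use the second sum of (9).

LEMMA 6. *Assume (4) and rule (II). Then pass $j$ satisfies*

$$\mathbf E\|p-\pi\|\le\sqrt r\,2^{-j},\qquad \mathbf E\|Z-\pi\|\le\sqrt r\,2^{-j-2},\qquad \mathbf E|\hat\varphi-1|\le\sqrt{\nu/\mu}\;2^{-j-2}.$$

*Proof.* The first inequality holds for $j=0$. Assume it for pass $j$. Let $(X,Y)$ be a pair from Lemma 2, and put $\lambda=\nu$ if $Y=D$ and $\lambda=\mu$ if $Y=Q$. By (8), given the earlier passes,

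$$\mathbf EY_\beta\le\lambda\pi_\beta^2/N_\beta,\qquad \mathbf E\sqrt{W_\beta Y_\beta}\le\sqrt\lambda\,\pi_\beta. \tag{12}$$

Strata with $\pi_\beta=0$ have $v_\beta=0$ and can be ignored. Call any other stratum *missed* if $p_\beta<\pi_\beta/2$. A stratum that is not missed is *regular* if $W_\beta/W'_\beta\le M^2p_\beta/r$, and *capped* otherwise. The class of $\beta$ is determined before the draws in $\beta$.

In a regular stratum, $K_\beta\ge b\pi_\beta W_\beta/(2W'_\beta)$, so $v_\beta\le2W'_\beta Y_\beta/(b\pi_\beta)$. By (12) and $\mathbf EW'_\beta=N_\beta$, we have $\mathbf EW'_\beta Y_\beta\le\lambda\pi_\beta^2$. Hence

$$\mathbf E\sum_{\text{regular}}v_\beta\le\frac{2\lambda}{b}\sum_\beta\pi_\beta\le\frac{2\lambda r}{b}.$$

In a capped stratum, $K_\beta\ge bM^2\pi_\beta^2/(4r)$. By (12), each of the at most $M$ strata then contributes at most $(2/M)\sqrt{\lambda r/b}$, so that

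$$\mathbf E\sum_{\text{capped}}v_\beta^{1/2}\le2\sqrt{\lambda r/b}.$$

In a missed stratum, $K_\beta\ge aM$ and $\pi_\beta\le2|p_\beta-\pi_\beta|$. The set of missed strata depends only on the earlier passes. Therefore (12) gives

$$\mathbf E\sum_{\text{missed}}v_\beta^{1/2}\le\sqrt{\frac{\lambda}{aM}}\;\mathbf E\sum_{\text{missed}}\pi_\beta\le\sqrt{\frac{\lambda}{aM}}\cdot2\sqrt M\;\mathbf E\|p-\pi\|\le2\sqrt{\frac{\lambda r}{a}}\;2^{-j}.$$

Now apply (9), with $\mathcal A$ the set of regular strata:

$$\mathbf E\|X\|\le4\sqrt{\lambda r/b}+2\sqrt{\lambda r/a}\;2^{-j}=\sqrt{\lambda/\mu}\;2^{-j-2}.$$

This proves the second and third inequalities for pass $j$. Together with Lemma 3 it gives $\mathbf E\|p^+-\pi\|\le\sqrt r\,2^{-j-1}$, which is the first inequality for pass $j+1$. □

It remains to show that the ratios $W_\beta/W'_\beta$ are affordable. The point is that a pass which carries about the right subtree cost through a stratum cannot badly undercount that stratum.

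THEOREM 7. *Suppose that the population variation is at most $\nu$. Then AHS with rule (II) is unbiased and has $\mathbf E|\hat\varphi-\varphi|\le\epsilon\varphi$. With probability at least $9/10$, the number of nodes it expands is*

$$O\bigl(\nu(1+\nu)\,r^2/\epsilon^2+(1+\nu)M^2r\log^2(2/\epsilon)\bigr).$$

*Proof.* Unbiasedness and accuracy follow from Lemmas 1 and 6. The summand $aM$ and the rounding in (II) account for at most $257\mu M^2r$ draws per pass. The remaining draws occur in passes $j\ge1$ and in strata with $p_\beta>0$. Let primes refer to pass $j-1$, and call such a stratum *tracked* if $p_\beta\le2\pi_\beta$ and $Z'_\beta\ge\pi_\beta/2$.

Since $W'_\beta Q'_\beta\ge(Z'_\beta)^2$, a tracked stratum satisfies

$$p_\beta W_\beta/W'_\beta\le8W_\beta Q'_\beta/\pi_\beta .$$

By (8) the right side has mean at most $8\mu\pi_\beta$. So the tracked strata account for an expected $8\mu rb$ or fewer draws in pass $j$. By Markov's inequality, their total over all passes is $O(\mu^2r^24^J)$ with probability at least $19/20$.

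In an untracked stratum, either $p_\beta\le2|p_\beta-\pi_\beta|$ or $p_\beta\le2\pi_\beta\le4|Z'_\beta-\pi_\beta|$. Put

$$\xi_j\stackrel{\rm def}{=}2^jr^{-1/2}\bigl(2\|p-\pi\|+4\|Z'-\pi\|\bigr).$$

The untracked strata of pass $j$ then account for at most

$$\frac{bM^2}{r}\sum_{\text{untracked}}p_\beta^2\le1024\,\mu M^2r\,\xi_j^2$$

draws. Lemma 6 gives $\mathbf E\xi_j\le4$. Hence, with probability at least $19/20$, we have $\sum_j\xi_j^2\le(\sum_j\xi_j)^2\le(80J)^2$.

With probability at least $9/10$, the total is thus $O(\mu^2r^24^J+\mu M^2r(J+1)^2)$. By (5), $\mu^2r^24^J\le\mu^2r^2+4\mu\nu r^2/\epsilon^2$. Finally, $\mu^2r^2$ is at most $2\mu\nu r^2/\epsilon^2$ if $\nu\ge1$, and at most $2\mu M^2r$ otherwise. □

If a fixed budget is required, we can run AHS with accuracy $\epsilon/10$ and abort when the cost bound is exceeded. The result is within $\epsilon\varphi$ of $\varphi$ with probability at least $4/5$.

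**4.6. Crossed sampling.** Suppose that we knew each $N_\beta$ and could draw $K$ uniform nodes from each stratum, observing their values of $\Phi$. The classical stratified estimate of $\sum_\beta\varphi_\beta$ would have variance $\sum_\beta N_\beta^2\sigma_\beta^2/K$. The same expression bounds the variance of CS, so the product in (1) becomes a sum.

THEOREM 8. *For every tree and every stratifier, CS is unbiased and*

$$\mathbf V\hat\varphi\le\frac1K\sum_\beta N_\beta^2\sigma_\beta^2 .$$

*Proof.* Lemma 1 applies, with the history including both passes and with $\Delta_\beta=0$ when all candidates are kept.

For nodes $t$ and $u$, the weights $w(t)$ and $w'(u)$ are the final values of martingales that start at 1, namely the telescoping sums over their proper ancestors. At each stratum the increments of these two martingales are conditionally independent. Their product is therefore a martingale, and

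$$\mathbf E\,w(t)w'(u)=1. \tag{13}$$

Whenever draws are made, $W_\beta/K_\beta\le W'_\beta/K$. So for any $g$ and any constant $c$, (7) and (13) give

$$\mathbf E\Delta_\beta(g)^2\le\frac1K\,\mathbf E\Bigl(W'_\beta\sum_{t\in\beta}w(t)(G(t)-c)^2\Bigr)=\frac{N_\beta}{K}\sum_{t\in\beta}(G(t)-c)^2. \tag{14}$$

Take $g=f$ and $c=\varphi_\beta/N_\beta$, and sum over $\beta$. □

We claim no cost bound for CS under a general stratifier. Under the depth stratifier, however, it avoids the second term of (2).

THEOREM 9. *Suppose that the depth stratifier has population variation at most $\nu$. Run CS with $K=\lceil1200\mu r/\epsilon^2\rceil$, stop after at most $340\mu rK=O((1+\nu)^2r^2/\epsilon^2)$ expansions, and return the sum accumulated by the first pass. The result is within $\epsilon\varphi$ of $\varphi$ with probability at least $3/4$.*

*Proof.* We analyze the process without stopping, and index the strata by depth. Then $1=\pi_0\ge\pi_1\ge\cdots$, with $\pi_i=0$ beyond the last level. Put $\eta=\mu r/K\le\epsilon^2/1200$. For $0\le g\le f$, (4) and (14) with $c=0$ give

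$$\sum_i\mathbf E\Delta_i(g)^2\le\eta. \tag{15}$$

Let $\ell$ be the last level with $\pi_\ell\ge\epsilon/2$. Divide the levels $0,\dots,\ell$ into bands, band $k$ consisting of those with $2^{-k-1}<\pi_i\le2^{-k}$. A nonempty band has $1\le2^k\le2/\epsilon$. If $e$ is its last level, then for every level $i$ in the band,

$$Z_i\ge\sum_{t\in i}w(t)G_e(t)=\pi_e+\sum_{i'<i}\Delta_{i'}(f_e).$$

By (15) and the maximal inequality for martingales, all these partial sums have absolute value below $2^{-k-2}$, except with probability $16\cdot4^k\eta$. Outside that event, $Z_i\ge\pi_i/4$ throughout the band. Summing over the bands and the two passes, we find that

$$Z_i\ge\pi_i/4\quad\text{and}\quad Z'_i\ge\pi_i/4\qquad\text{for all }i\le\ell, \tag{16}$$

except with probability $171\eta/\epsilon^2$.

When (16) holds, the first pass makes at most $1+16KW_iQ'_i/\pi_i^2$ draws at level $i\le\ell$. By (13) and (4), this quantity has mean at most $17\mu K$. The same holds for the second pass. Hence the probability that (16) holds but the budget does not suffice to finish level $\ell$ is at most $1/10$.

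If level $\ell$ is finished, the returned value lies between the full estimates for $f-f_{\ell+1}$ and for $f$. Their means are $1-\pi_{\ell+1}>1-\epsilon/2$ and 1. By (15), each is within $\epsilon/2$ of its mean except with probability $4\eta/\epsilon^2$. The total failure probability is at most $179/1200+1/10<1/4$. □

## 5. Lower bounds.

We now consider arbitrary randomized algorithms, biased or not, that explore the tree by expansions. The first bound uses the change-of-measure argument familiar from bandit problems [10]. A slight bias in the branching, repeated over many levels, changes the size of a tree long before it can be detected.

THEOREM 10. *Let $\nu>0$, $\epsilon\le1/40$, and $M\ge r$, and suppose that $(r-3)\min(1,\sqrt\nu)\ge16\ln(4M/r)$. Consider the trees with $f=1$, at most $r$ levels, at most $M$ strata, and uniform variation at most $\nu$.*

(a) *Suppose that an algorithm is within $4\epsilon\varphi$ of $\varphi$ with probability at least $3/4$ on each such tree with the depth stratifier. Then its worst-case expected cost on those trees is $\Omega(\nu r^2/\epsilon^2)$.*

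(b) *Suppose that an algorithm has $\mathbf E|\hat\varphi-\varphi|\le\epsilon\varphi$ on each such tree. Then its worst-case expected cost is*

$$\Omega\Bigl(\frac{\nu r^2}{\epsilon^2}+\frac{\nu Mr\log(1/\epsilon)}{\log^2(2M/r)}\Bigr).$$

*Proof.* Put $n=r-3$ and $\delta=\max(\nu,\sqrt\nu)$, and let $d$ be a large integer. The root has $m$ children, each of which heads a *branch* and has $d$ children. Every node at depths $2,\dots,r-2$ tosses an independent coin whose bias $q$ depends only on its branch. It has $\lceil(1+\delta)d\rceil$ children with probability $q$, and $d$ children otherwise. The nodes at depth $r-1$ are leaves. The strata are the root and the pairs (depth, branch), so there are at most $mr$ of them.

For $0<L\le\ln(4M/r)$, Lemma 12 in the appendix supplies biases $q_0<q_1$ with three properties.

- Their relative entropy is at most $64L^2/(\nu n^2)$.
- As $d\to\infty$, outside an event of probability $e^{-\Omega(d^{1/3})}$, the uniform variation is at most $\nu$ and a branch of bias $q_i$ has size $(1+o(1))S_i$.
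- The sizes satisfy $S_1\ge e^LS_0$.

We count each expanded node once and regard a run that does not halt as returning 0. The trees have size polynomial in $d$, so the exceptional event contributes $o(1)$ to both error probabilities and expected costs.

Let $P_0$ be the law of the algorithm's history when all branches have bias $q_0$. Let $P_c$ be its law when branch $c$ alone has bias $q_1$, and let $T_c$ count the expansions in branch $c$. An expansion reveals at most one coin, so the chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_c)\le\frac{64L^2}{\nu n^2}\,\mathbf E_0T_c. \tag{17}$$

If a test between $P_0$ and $P_c$ has error probabilities summing to $x\le1$, then $\mathrm{KL}(P_0\|P_c)$ is at least $2(1-x)^2$ and at least $\ln(1/2x)$. These are the inequalities of Pinsker and of Bretagnolle and Huber [14, Chap. 2].

For (a), take $m=1$ and $L=10\epsilon$. Since $(1+4\epsilon)/(1-4\epsilon)<e^L$, the estimate yields a test with $x\le1/2+o(1)$. By (17), $\mathbf E_0T_1=\Omega(\nu r^2/\epsilon^2)$.

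The first term of (b) follows from (a) by Markov's inequality. For the second, take $m=\lfloor M/r\rfloor$ and $L=\ln4m$. Outside the exceptional event, $\varphi=(1+o(1))mS_0$ under $P_0$, and $\varphi\ge(4-o(1))mS_0$ under $P_c$. By Markov's inequality, the test $\hat\varphi>2mS_0$ has $x\le3\epsilon+o(1)$. For large $d$ this gives $\mathrm{KL}(P_0\|P_c)\ge\frac12\ln(1/\epsilon)$. Summing (17) over the branches, we obtain

$$\mathbf E_0\sum_cT_c\ge\frac{m\nu n^2\ln(1/\epsilon)}{128\ln^24m}.$$

The bound follows because $m\ge M/2r$ and $n\ge r/2$. □

The same trees have population variation at most $\nu$. For fixed $\nu$ in the range of Theorem 10, the cost in Theorem 9 and the first term of (2) are therefore optimal up to constant factors.

Our last theorem explains why the parameter $\tilde\nu$ had to be replaced. Under the depth stratifier it compares only siblings, and small differences between siblings can hide a large cost. The argument is in the tradition of Stockmeyer's lower bound [13]. Zhu and Lu [16] prove a related bound for sampling with a locally accurate value function.

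THEOREM 11. *For each $0<\nu<1$ there is a $c>0$ with the following property for all large $r$. Suppose that an algorithm is within $\varphi/2$ of $\varphi$ with probability at least $3/4$ on every depth-stratified binary tree with $r$ levels, $f\ge0$, and all $\tilde\nu_\alpha\le\nu$. Then its worst-case expected cost is at least $e^{cr}$.*

*Proof.* Let $n=r-1$, and define $\rho>1$ by $(\rho-1)/(\rho+1)=\sqrt\nu$. Take the complete binary tree with leaves $y\in\{0,1\}^n$ and cost zero at the internal nodes. In the null instance every leaf costs 1. In instance $x\in\{0,1\}^n$, leaf $y$ costs $\max(1,\rho^{A(x,y)-\tau})$. Here $A(x,y)$ counts the coordinates in which $x$ and $y$ agree, and $\rho^\tau=\frac14((1+\rho)/2)^n$.

Flipping one bit changes the cost of a leaf by a factor of at most $\rho$. The same therefore holds for the subtree costs of siblings, and so $\tilde\nu_\alpha\le\nu$. The null instance has $\varphi=2^n$, while instance $x$ has $\varphi\ge(1+\rho)^n\rho^{-\tau}=4\cdot2^n$.

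For each $x$, then, the run on the null instance must expand a leaf with $A(x,y)>\tau$ with probability at least $1/2$. Since $(1+\rho)/2>\sqrt\rho$, the ratio $\tau/n$ tends to a limit greater than $1/2$. By Hoeffding's inequality, a fixed leaf has $A(x,y)>\tau$ for only a fraction $e^{-\Omega(n)}$ of all $x$. Averaging over $x$ gives the theorem. □

## 6. Conclusions.

A bound on the ordinary variance within strata is enough to estimate a tree with nonnegative costs in polynomially many expansions. With an allocation learned over successive passes, the number of strata enters the cost only through a term that is polylogarithmic in $1/\epsilon$. For fixed variation, the cost is of optimal order under the depth stratifier, and it is within a squared logarithm of optimal when the variation is uniform.

Three gaps remain. We do not know whether the factor $1+\nu$ in the first term of (2) is necessary, whether the second term of (2) can be made linear in $M$, or whether an algorithm can gain the factor $\log^2(2M/r)$ left open by Theorem 10. Our constants were chosen to shorten the proofs, and we have not tested the procedures experimentally.

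## Appendix.

We verify the properties of the random trees used in Theorem 10, keeping the notation of its proof.

LEMMA 12. *Let $0<L\le n\min(1,\sqrt\nu)/16$, and put*

$$q_0=\frac1{2(1+\delta)},\qquad\gamma=\delta q_0,\qquad\theta=\frac{2L}{\gamma n},\qquad q_1=(1+\theta)q_0,\qquad S_i=d^{\,r-2}(1+\delta q_i)^n .$$

*Then $S_1\ge e^LS_0$, and the relative entropy of a $q_0$-coin with respect to a $q_1$-coin is at most $64L^2/(\nu n^2)$. Suppose that every branch has bias $q_0$ or $q_1$, and let $d\to\infty$ with the other parameters fixed. Then, except with probability $e^{-\Omega(d^{1/3})}$, the uniform variation is at most $\nu$ and each branch of bias $q_i$ has $(1+o(1))S_i$ nodes.*

*Proof.* The definition of $\delta$ gives

$$\nu/2\le\delta^2/(1+\delta)\le\nu,\qquad\min(1,\sqrt\nu)/4\le\gamma\le1/2 .$$

Hence $\theta\le1/2$ and $q_1\le3/4$. From $\ln(1+x)\ge x/(1+x)$ we get

$$\ln\frac{1+\delta q_1}{1+\delta q_0}\ge\frac{\gamma\theta}{1+\gamma+\gamma\theta}\ge\frac{\gamma\theta}{2}=\frac Ln,$$

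so $S_1\ge e^LS_0$. The relative entropy is at most the $\chi^2$ divergence, which is

$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le4q_0\theta^2=\frac{32(1+\delta)L^2}{\delta^2n^2}\le\frac{64L^2}{\nu n^2}.$$

Now consider a node at one of the depths $1,\dots,r-3$ in a branch of bias $q$. By Hoeffding's inequality, the fraction of its children that have the larger degree is within $d^{-1/3}$ of $q$, except with probability $2e^{-2d^{1/3}}$. There are only polynomially many nodes, so this holds for all of them outside an event of the stated probability. In that case, induction from the leaves shows that a node $s$ with $c(s)$ children at depth $i$, where $1\le i\le r-2$, satisfies

$$\Phi(s)=(1+o(1))\,c(s)\,\bigl(d(1+\delta q)\bigr)^{r-2-i}$$

uniformly in $s$. The case $i=1$ gives the branch sizes. Within a stratum, the values of $\Phi$ differ by a factor of at most $1+\delta+o(1)$. By §2, the uniform variation is at most $\delta^2/(4(1+\delta))+o(1)$, which is less than $\nu$ for large $d$. □

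## REFERENCES

[1] D. ALDOUS AND U. VAZIRANI, *"Go with the winners" algorithms*, in Proc. 35th IEEE Symposium on Foundations of Computer Science, 1994, pp. 492–501.

[2] D. ARISTOFF, *Analysis and optimization of weighted ensemble sampling*, ESAIM Math. Model. Numer. Anal., 52 (2018), pp. 1219–1238.

[3] F. BROKA, R. DECHTER, A. IHLER, AND K. KASK, *Abstraction sampling in graphical models*, in Proc. Conference on Uncertainty in Artificial Intelligence, 2018.

[4] P. C. CHEN, *Heuristic sampling: A method for predicting the performance of tree searching programs*, SIAM J. Comput., 21 (1992), pp. 295–315.

[5] P. ÉTORÉ AND B. JOURDAIN, *Adaptive optimal allocation in stratified sampling methods*, Methodol. Comput. Appl. Probab., 12 (2010), pp. 335–360.

[6] N. GOLOWICH, F. CHEN, D. ROHATGI, R. SINGHAL, C. DOMINGO-ENRICH, D. J. FOSTER, AND A. KRISHNAMURTHY, *Reject, resample, repeat: Understanding parallel reasoning in language model inference*, arXiv:2603.07887, 2026.

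[7] D. E. KNUTH, *Estimating the efficiency of backtrack programs*, Math. Comp., 29 (1975), pp. 121–136.

[8] C. KOLLMAN, K. BAGGERLY, D. COX, AND R. PICARD, *Adaptive importance sampling on discrete Markov chains*, Ann. Appl. Probab., 9 (1999), pp. 391–412.

[9] L. H. S. LELIS, *Active stratified sampling with clustering-based type systems for predicting the search tree size of problems with real-valued heuristics*, in Proc. Symposium on Combinatorial Search, 2013.

[10] S. MANNOR AND J. N. TSITSIKLIS, *The sample complexity of exploration in the multi-armed bandit problem*, J. Mach. Learn. Res., 5 (2004), pp. 623–648.

[11] G. ROTE, *Estimating the number of nodes and paths in a DAG by following a random path*, arXiv:2610.38586, 2026.

[12] N. SCHWEIZER, *Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators*, arXiv:1204.2382, 2012.

[13] L. STOCKMEYER, *On approximation algorithms for #P*, SIAM J. Comput., 14 (1985), pp. 849–861.

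[14] A. B. TSYBAKOV, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[15] R. VAISMAN AND D. P. KROESE, *Stochastic enumeration method for counting trees*, Methodol. Comput. Appl. Probab., 19 (2017), pp. 31–73.

[16] Y. ZHU AND Y. LU, *On the power of (approximate) reward models for inference-time scaling*, arXiv:2602.01381, 2026.
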